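# Sharp Bounds for the Identification of Partial Parity and Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let an unknown Boolean function be the parity, or a threshold function, of $k$ out of $n$ variables. The task is to find these variables with few membership queries. For parity functions, Uehara, Tsuchida, and Wegener reached the information theoretic lower bound $\lceil\log\binom nk\rceil$ up to a constant factor, and Hofmeister came within a factor 2 of the optimum. We prove that $\lceil\log\binom nk+\varepsilon_n\rceil$ queries suffice, where $\varepsilon_n\le1$ and $\varepsilon_n\to0$. The lower bound is therefore never missed by more than one query, and we show that it is the exact complexity for all but $o(n)$ values of $k$. For threshold functions we determine the order of the complexity for all $n$, $k$, and all thresholds $t$. We also determine its leading term whenever $\min\{t,k-t+1\}\to\infty$ or $\min\{k,n-k\}=o(n)$.

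**Key words:** Attribute-efficient learning, membership queries, parity decision trees, threshold group testing.

## 1 Introduction

In Angluin's model of exact learning with membership queries [1], a learner evaluates an unknown function at inputs of its choice until only one function of a given class fits the answers. Uehara, Tsuchida, and Wegener [16] studied this problem for the disjunction, the parity, and the threshold functions of $k$ unknown variables out of $n$. These $k$ variables are called *essential*. There are $\binom nk$ ways to choose them, so $\lceil\log\binom nk\rceil$ queries are necessary. We ask how close a deterministic learner can come to this number for parity and threshold functions.

For parity functions, Theorem 9 of [16] gives a deterministic strategy with $O(k\log\frac nk)$ queries if $k\le n/2$. Hofmeister [9] used error-correcting codes to obtain nonadaptive strategies that are optimal within a factor 2, and within an additive constant if $k$ is fixed (see also Reiher [13]). This constant grows with $k$. If $k/n$ is a constant below $1/2$, the parity checks of the list decodable codes of Guruswami, Håstad, Sudan, and Zuckerman [8] leave few candidates, which yields the factor $1+o(1)$.

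Our main result, Theorem 9 below, determines the complexity within one query for all $n$ and $k$. It determines the complexity exactly unless $\binom nk$ lies just below a power of 2. Some exception is unavoidable, since the additional query is needed for $n=91$ and $k=2$.

The starting point is the standard second moment estimate behind linear hashing [2]. By itself it identifies one of $N$ parity functions with $\log N+O(1)$ queries. Almost all of the loss occurs in the last few steps, where affine dependencies among the candidates may prevent an even split. We remove this loss by choosing the earlier queries so that the last candidates are affinely independent, whatever the answers are.

For threshold functions, the bounds of [16] have the right order if $k\le n/2$. The authors ask how the complexity depends on the threshold if $k>n/2$, and they treat the thresholds $1$ and $n/2$ and the case $k=n-1$. The problem is now also known as threshold group testing without gap [4]. Recent sharp results [3, 15] concern nonadaptive tests, sublinear $k$, and a small error probability. We answer the question of [16] for all parameters. We also show that the information theoretic bound is asymptotically attained if $k/n$ is a constant in $(0,1)$ and the threshold is far from $1$ and $k$.

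All strategies below are deterministic, and we count queries in the worst case. As in [16], computation time is not charged. Theorem 12 gives a polynomial time algorithm, but the other strategies may choose their queries by exhaustive search.

Section 2 contains the notation, a table of the results, and the lower bounds. Parity functions are treated in Section 3 and threshold functions in Section 4.

## 2 Preliminaries and basic lower bounds

Logarithms have base 2, and $1\le t\le k<n$. Let $S\subseteq\{1,\ldots,n\}$ be the unknown set of $k$ essential elements. A query is a set $A\subseteq\{1,\ldots,n\}$, which may depend on the earlier answers.

- For the class $\mathsf{PAR}(k)$ the answer is $|A\cap S|\bmod 2$.
- For the class $\mathsf{THR}_t(k)$ the answer is 1 if $|A\cap S|\ge t$, and 0 otherwise.

The learner knows $n$, $k$, and $t$. The *complexity* $Q(F)$ of a class $F$ is the least depth of a decision tree that identifies every member of $F$. We use the abbreviations

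$$s=\min\{k,n-k\},\qquad \tau=\min\{t,k-t+1\},\qquad \Phi=\max_{0\le j\le k/\tau}\left(j+\log\binom{n-j\tau}{n-k}\right),$$

where $j$ ranges over the integers. The choice $j=0$ shows that $\Phi\ge\log\binom nk\ge s\log\frac ns$.

| Classes | Conditions | Lower bounds | Upper bounds |
|---|---|---|---|
| $\mathsf{PAR}(k)$ | none | $\lceil\log\binom nk\rceil$ | $\lceil\log\binom nk+\varepsilon_n\rceil$ |
| | all but $o(n)$ values of $k$ | $\lceil\log\binom nk\rceil$ | $\lceil\log\binom nk\rceil$ |
| | $n=91$, $k=2$ | $\lceil\log\binom nk\rceil+1$ | $\lceil\log\binom nk\rceil+1$ |
| any $N$ parity functions | none | $\lceil\log N\rceil$ | $\lceil\log N\rceil+1$ |
| $\mathsf{THR}_t(k)$ | none | $\Phi$ | $\Phi+O(\min\{s,\ n\tau^{-1/6}\})$ |
| | $k>n/2$ | $\frac kr+s\log r-2s$ | $\frac kr+s\log r+8s+6$ |

Table 1: Summary of results. Here $\varepsilon_n\le1$, $\varepsilon_n=O((\log n)^{-1/5})$, and $r=\min\{\tau,\lfloor k/s\rfloor\}$.

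Complementing every query set and every answer turns $\mathsf{THR}_t(k)$ into $\mathsf{THR}_{k-t+1}(k)$ [16, Proposition 16]. In all proofs on threshold functions we may therefore assume that $t=\tau$, that is, $k-t\ge t-1$.

**Theorem 1** The following lower bounds hold.

(i) $Q(\mathsf{PAR}(k))\ge\lceil\log\binom nk\rceil$.

(ii) $Q(\mathsf{THR}_t(k))\ge\Phi$.

**Proof.** Part (i) is the usual count of the leaves of a decision tree. For (ii) we combine this count with an adversary like the one in [16, Theorem 17].

Fix $j\le k/t$. Each of the first $j$ queries $A$ is treated as follows. If $|A|<t$, the answer is 0. Otherwise the adversary marks $t$ elements of $A$ and answers 1. After $i\le j$ queries at most $it$ elements are marked, and every set of size $k$ containing them is consistent with the answers. There are at least $\binom{n-it}{n-k}$ such sets.

For $i<j$ this number is at least 2, so the learner has to continue. After $j$ queries it needs at least $\log\binom{n-jt}{n-k}$ further queries in the worst case. ∎

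## 3 Parity functions

We regard a class of parity functions as a set $F\subseteq\mathbb F_2^n$. A query is a vector $a\in\mathbb F_2^n$. It splits $F$ into the parts $F_0$ and $F_1$ on which $\langle a,x\rangle$ equals 0 and 1, respectively.

Let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. For uniformly random $a$ and any real function $h$ on $\mathbb F_2^n$, Parseval's identity states that

$$\mathbb E\Big(\sum_z h(z)\chi_a(z)\Big)^2=\sum_z h(z)^2. \tag{1}$$

In particular, the *imbalance* $\Delta(a)=|F_0|-|F_1|=\sum_{x\in F}\chi_a(x)$ satisfies

$$\mathbb E\,\Delta^2=|F|. \tag{2}$$

We first see what can be achieved for arbitrary sets, beginning with small ones.

**Proposition 2** If $1\le|F|\le16$, then $Q(F)=\lceil\log|F|\rceil$.

**Proof.** We may enlarge $F$, after appending zero coordinates if necessary. Hence it suffices to show that every set of size $N\in\{2,4,8,16\}$ has a query with imbalance 0. All imbalances are even, and $\Delta(0)^2=N^2>N$. By (2) some query has $\Delta^2<N$, which settles $N=2$ and $N=4$.

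Let $N\in\{8,16\}$ and $w(a)=|F_1|$. Over $\mathbb F_2$, the residues of $w$ and $\binom w2$ are the first two elementary symmetric functions of the values $\langle a,x\rangle$, $x\in F$. Both vanish if and only if $4\mid w$. Thus the indicator functions $[2\mid w]$ and $[4\mid w]$ are polynomials in $a$ of degree at most 1 and 3, and both equal 1 at $a=0$. A nonzero Boolean function of degree at most $d$ over $\mathbb F_2$ equals 1 on at least a fraction $2^{-d}$ of its inputs [12, Chapter 13]. Hence $\Pr(2\mid w)\ge\frac12$ and $\Pr(4\mid w)\ge\frac18$.

Suppose that $\Delta=2(N/2-w)$ never vanishes. Since $4$ divides $N/2$, we have

$$\Delta^2\ge4+12\,[2\mid w]+48\,[4\mid w]$$

for all $a$, and so $\mathbb E\,\Delta^2\ge16$. This contradicts (2) for $N=8$. For $N=16$ the displayed inequality is strict at $a=0$, and we again contradict (2). ∎

**Theorem 3** Every class of $N\ge1$ parity functions can be identified with $\lceil\log N\rceil+1$ queries.

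**Proof.** Assume that $N>16$ and let $q=\lceil\log N\rceil+1$. When $M$ candidates are left, we ask a query with $|\Delta|\le\sqrt M$, which exists by (2). The new number of candidates satisfies

$$M'\le\tfrac12\big(M+\sqrt M\big)\le\tfrac12\big(\sqrt M+\tfrac12\big)^2.$$

With $\beta=(1+\sqrt2)/2$ this gives $\sqrt{M'}-\beta\le(\sqrt M-\beta)/\sqrt2$. After $q-4$ queries the square root of the number of candidates is at most

$$\beta+\sqrt{N/2^{q-4}}\le\beta+\sqrt8<\sqrt{17}.$$

By Proposition 2, four more queries suffice. ∎

The additional query cannot always be saved, even for the classes $\mathsf{PAR}(k)$.

**Proposition 4** For $n=91$ we have $Q(\mathsf{PAR}(2))=13=\lceil\log\binom{91}2\rceil+1$.

**Proof.** There are $4095$ candidates. In a strategy with 12 queries, the first query would have to give the answer 1 for $2047$ or $2048$ of them. A query set of size $c$ gives this answer for $c(91-c)$ candidates. This number is at most $40\cdot51=2040$ or at least $41\cdot50=2050$. The upper bound follows from Theorem 3. ∎

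In this example the number of candidates is very close to a power of 2. We now show that for large $n$ this is the only possible obstacle.

An affinely independent set can be split in any prescribed way, because every Boolean function on it extends to an affine function. Such a set of size at most $2^p$ is therefore identified with $p$ queries. Our aim is to reach an independent set before the imbalances add up to a significant loss. To measure progress we count minimal dependencies.

**Definition 5** A *circuit* is a minimal affinely dependent subset of $\mathbb F_2^n$. For $G\subseteq\mathbb F_2^n$, let $c_j(G)$ be the number of circuits of size $j$ in $G$, and let $r_i(z)$ be the number of ordered $i$-tuples of elements of $G$ with sum $z$. The *additive energy* of $G$ (see [14]) is

$$\mathcal E(G)=\sum_z r_2(z)^2=r_4(0).$$

A circuit has even size $j\ge4$ and sum 0. Its affine hull has dimension $j-2$ and consists of the sums of its subsets of odd size. A quadruple with sum 0 either consists of two equal pairs or is an ordering of a circuit. Consequently,

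$$|G|^2\le\mathcal E(G)\le|G|^3\qquad\text{and}\qquad\mathcal E(G)\le3|G|^2+24c_4(G). \tag{3}$$

Fix an integer $g\ge4$ and put $K=g2^g$. If $q$ queries are still available for the candidate set $G$, we use the potential

$$U_q(G)=\sum_{j=4}^g\frac{c_j(G)}{2^{q(j-2)}}.$$

The next lemma shows that a random query preserves the total potential on average. Moreover, the potential is shared almost evenly by the two parts unless it is already small.

**Lemma 6** Let $q\ge1$ and $|G|\le2^q$. Put $u=U_q(G)$, $\eta=\mathcal E(G)/2^{3q}$, and $\theta_q=(1-2^{-q/2})^{-1}$. Then $u\le g\sqrt\eta\,2^q$, and there is a query such that each of the two parts $G'$ satisfies

$$\frac{|G'|}{2^{q-1}}\le\frac{|G|}{2^q}+2^{-q/4}\qquad\text{and}\qquad U_{q-1}(G')\le\theta_q\min\Big\{u,\ \frac u2+K\eta^{1/4}\sqrt u\Big\}.$$

**Proof.** Write $B=2^q$. We have $r_1(z)\le1$ and $r_{i+1}(z)=\sum_{x\in G}r_i(z+x)$. The Cauchy–Schwarz inequality gives $r_3(z)\le\sqrt{|G|\,\mathcal E(G)}\le\sqrt\eta\,B^2$. Hence, for all $z$,

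$$r_i(z)\le B^{i-1}\quad(i\ge1),\qquad r_i(z)\le\sqrt\eta\,B^{i-1}\quad(i\ge3). \tag{4}$$

Since $c_j(G)\le r_j(0)$, the bound on $u$ follows.

Let $a$ be a random query, with parts $G_0$ and $G_1$. A circuit of size $j$ stays inside one part exactly if $\chi_a$ is constant on its affine hull. This has probability $2^{2-j}$. Therefore

$$\mathbb E\big(U_{q-1}(G_0)+U_{q-1}(G_1)\big)=u. \tag{5}$$

Next we estimate the difference of the two potentials. For even $j\ge4$, let $h_j(z)$ be the number of circuits of size $j$ in $G$ whose affine hull contains $z$. Then $\sum_zh_j(z)=2^{j-2}c_j(G)$. A circuit counted by $h_j(z)$ is the disjoint union of two sets of odd size, each with sum $z$. One of them has at least three elements. By (4),

$$h_j(z)\le\sum_{i<j,\ i\text{ odd}}r_i(z)\,r_{j-i}(z)\le j\sqrt\eta\,B^{j-2}.$$

The average of $\chi_a$ over the hull of a circuit is $1$ if the circuit lies in $G_0$, is $-1$ if it lies in $G_1$, and is $0$ otherwise. Thus

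$$\frac{c_j(G_0)-c_j(G_1)}{(B/2)^{j-2}}=\frac1{B^{j-2}}\sum_zh_j(z)\chi_a(z).$$

By (1), the mean square of this quantity is

$$\frac{\sum_zh_j(z)^2}{B^{2(j-2)}}\le j\,2^{j-2}\sqrt\eta\,\frac{c_j(G)}{B^{j-2}}\le4^g\sqrt\eta\,u.$$

Taking square roots and summing over $j$, we obtain

$$\mathbb E\,\big|U_{q-1}(G_0)-U_{q-1}(G_1)\big|\le K\eta^{1/4}\sqrt u. \tag{6}$$

Let $X$ be the larger of the two potentials. It is at most their sum, and it equals half their sum plus half their absolute difference. By (5) and (6),

$$\mathbb E X\le\min\{u,\ u/2+K\eta^{1/4}\sqrt u\}.$$

By (2) and Markov's inequality, the event $|\Delta(a)|\le B^{3/4}$ has probability at least $1/\theta_q$. Since $X\ge0$, some query in this event has $X\le\theta_q\,\mathbb EX$. This query has both required properties. ∎

**Theorem 7** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and let $F\subseteq\mathbb F_2^n$ have size $N\ge1$ and energy $\mathcal E(F)\le2^{-C/\varepsilon^5}N^3$. Then $F$ can be identified with $\lceil\log N+\varepsilon\rceil$ queries.

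**Proof.** Let $g=2^p$ be the least power of 2 that is at least $(12/\varepsilon)^4$. Then

$$\sum_{q>p}2^{-q/4}\le6g^{-1/4}\le\frac\varepsilon2,\qquad\text{and hence}\qquad\prod_{q>p}\theta_q\le2. \tag{7}$$

Put

$$\delta=2^{-C/\varepsilon^5},\qquad q_0=\lceil\log N+\varepsilon\rceil,\qquad q_1=\Big\lfloor\tfrac14\log\tfrac1\delta\Big\rfloor.$$

Since $g\log g=O(\varepsilon^{-5})$, we can choose $C$ such that, for all $\varepsilon$,

$$q_1\ge p\qquad\text{and}\qquad5200K^3\delta^{1/8}<g^{-g}. \tag{8}$$

By (3) we have $N\ge1/\delta$, so $q_0\ge q_1$.

For $q=q_0,q_0-1,\ldots,p+1$ we ask the query that Lemma 6 provides for the current candidate set. Fix any sequence of answers, and let $G^{(q)}$ be the candidate set when $q$ queries are left. Initially $|G^{(q_0)}|/2^{q_0}\le2^{-\varepsilon}\le1-\varepsilon/2$. By induction and (7), we have $|G^{(q)}|\le2^q$ for $p\le q\le q_0$. The lemma is therefore applicable in every step.

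It remains to prove that $G^{(p)}$ is affinely independent. Let $u_q=U_q(G^{(q)})$ and $\eta_q=\mathcal E(G^{(q)})/2^{3q}$. Lemma 6 gives $u_{q_0}\le g\sqrt\delta\,2^{q_0}$ and

$$\sqrt{u_{q-1}}\le\sqrt{\theta_q}\,\Big(\sqrt{u_q/2}+K\eta_q^{1/4}\Big).$$

We iterate this inequality, using (7) and $\sum_{i\ge0}2^{-i/2}<4$. For $p\le q\le q_0$ we get

$$\sqrt{u_q}\le\sqrt2\,\Big(\big(g\sqrt\delta\,2^q\big)^{1/2}+4K\max_{q<i\le q_0}\eta_i^{1/4}\Big),$$

where an empty maximum is 0. Squaring yields

$$u_q\le4g\sqrt\delta\,2^q+64K^2\max_{q<i\le q_0}\sqrt{\eta_i}. \tag{9}$$

We apply (9) twice. First, the trivial bound $\eta_i\le1$ gives $u_q\le4g\sqrt\delta\,2^q+64K^2$ for $p\le q\le q_0$. For $i>q_1$ we have $2^{-i}\le\delta^{1/4}$, and so (3) implies

$$\eta_i\le(3+24u_i)2^{-i}\le96g\sqrt\delta+(3+1536K^2)2^{-i}\le1600K^2\delta^{1/4}.$$

Second, we insert this better bound into (9) with $q=q_1$. Since $2^{q_1}\le\delta^{-1/4}$, we obtain

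$$u_{q_1}\le4g\delta^{1/4}+2560K^3\delta^{1/8}\le2600K^3\delta^{1/8}.$$

For the remaining steps we use the other estimate of Lemma 6, namely $u_{q-1}\le\theta_qu_q$. By (7) and (8),

$$u_p\le2u_{q_1}<g^{-g}.$$

The set $G^{(p)}$ has at most $g$ elements. A circuit in it would have size $j\le g$ and would contribute $g^{-(j-2)}>g^{-g}$ to $u_p$. Hence $G^{(p)}$ is affinely independent, and the last $p$ queries identify the target. ∎

We still have to check that the classes $\mathsf{PAR}(k)$ have small energy, uniformly in $k$.

**Lemma 8** Let $F$ be the set of vectors of weight $k$ in $\mathbb F_2^n$, where $1\le k<n$. Then $\mathcal E(F)/|F|^3=O(n^{-1/4})$, with a constant independent of $k$.

**Proof.** Adding the all-one vector preserves the energy, so let $k\le n/2$. The ratio $\mathcal E(F)/|F|^3$ is the probability that $x+y+z\in F$ for independent uniform $x,y,z\in F$. Let $V$ be the support of $x+y$ and let $|V|=2d$. The event occurs if and only if $z$ has exactly $d$ ones in $V$.

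Suppose that $k\le n^{3/4}$. The case $d=0$ has probability $1/|F|\le1/n$. Given $V$ with $d\ge1$, the expected number of ones of $z$ in $V$ is $2dk/n$. By Markov's inequality, the event has conditional probability at most $2k/n\le2n^{-1/4}$.

Now suppose that $k>n^{3/4}$. Since $|F|\ge2^k$, the probability that $2d<\sqrt n$ or $2d>n-\sqrt n$ is at most $2(n+1)^{\sqrt n}2^{-k}=O(1/n)$. For any other $V$, the conditional probability of the event is

$$\binom{2d}d\prod_{i=0}^{d-1}\frac{(k-i)(n-k-i)}{(n-2i)(n-2i-1)}\le\binom{2d}d4^{-d}\prod_{i=0}^{d-1}\frac{n-2i}{n-2i-1}.$$

We use $\binom{2d}d4^{-d}\le(2d)^{-1/2}$, and $\frac m{m-1}\le\sqrt{\frac m{m-2}}$ for $m>2$. The product then telescopes, and the probability is at most

$$\sqrt{\frac n{2d(n-2d)}}=\sqrt{\frac1{2d}+\frac1{n-2d}}\le\sqrt2\,n^{-1/4}.\qquad∎$$

**Theorem 9** There are numbers $\varepsilon_n\le1$ with $\varepsilon_n=O((\log n)^{-1/5})$ such that, for all $1\le k<n$,

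$$\Big\lceil\log\binom nk\Big\rceil\le Q(\mathsf{PAR}(k))\le\Big\lceil\log\binom nk+\varepsilon_n\Big\rceil.$$

**Proof.** The lower bound is Theorem 1(i). Let $n$ be so large that the ratio in Lemma 8 is at most $n^{-1/5}$ and that $5C\le\log n$. Then Theorem 7 applies with $\varepsilon_n=(5C/\log n)^{1/5}$. For the finitely many other $n$, take $\varepsilon_n=1$ and use Theorem 3. ∎

**Corollary 10** As $n\to\infty$, we have $Q(\mathsf{PAR}(k))=\lceil\log\binom nk\rceil$ for all but $o(n)$ values of $k$.

**Proof.** By Theorem 9, a value $k$ can be exceptional only if $\log\binom nk$ is within $\varepsilon_n$ of an integer. Fix $0<\gamma<1/2$ and consider

$$f(x)=\log\frac{\Gamma(n+1)}{\Gamma(x+1)\Gamma(n-x+1)}$$

on the interval $I=[\gamma n,(1-\gamma)n]$. For $y\ge1$ we have $(\ln\Gamma)''(y)=\sum_{i\ge0}(y+i)^{-2}=\Theta(1/y)$. Hence $|f''|=\Theta(1/n)$ on $I$.

Van der Corput's estimate [7, Theorem 2.2] says the following. If a real function $\varphi$ is twice continuously differentiable and $0<\lambda\le|\varphi''|\le\alpha\lambda$ on $I$, then

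$$\sum_{k\in I\cap\mathbb Z}e^{2\pi i\varphi(k)}=O\big(\alpha|I|\lambda^{1/2}+\lambda^{-1/2}\big).$$

For $\varphi=hf$ with a fixed integer $h\ne0$, this bound is $O(\sqrt n)$. By Weyl's criterion, the distribution of $f(k)\bmod1$ over the integers $k\in I$ tends to the uniform distribution.

Since $\varepsilon_n\le\gamma$ for large $n$, there are at most $2\gamma n+o(n)$ exceptions in $I$. At most $2\gamma n$ values of $k$ lie outside $I$. As $\gamma$ was arbitrary, the claim follows. ∎

**Remark.** The energy condition in Theorem 7 cannot be replaced by the condition that $N$ is large. Consider a product $F\times\mathbb F_2^d$. A query either splits only the factor $F$, or it leaves two parts that are affinely isomorphic to $F\times\mathbb F_2^{d-1}$. Induction gives $Q(F\times\mathbb F_2^d)=Q(F)+d$. With $F$ from Proposition 4 we obtain, for every $d$, a class of size $4095\cdot2^d$ that needs $13+d$ queries.

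## 4 Threshold functions

Recall that we may assume $t=\tau$. As in [16, Theorem 13], we begin by locating the $t$-th smallest essential element $\ell$. It lies between $t$ and $t+n-k$, so a binary search with queries of the form $\{1,\ldots,i\}$ finds it with $\lceil\log(n-k+1)\rceil$ queries.

We call $L=\{1,\ldots,\ell-1\}$ and $R=\{\ell+1,\ldots,n\}$ the two *sides*. The side $L$ contains exactly $t-1$ essential elements, and $R$ contains $k-t\ge t-1$ of them. Essential elements known on one side allow us to vary the threshold on the other side.

**Lemma 11** Let $B$ be a subset of one side, and let $j\ge1$. If $j-1$ essential elements of the other side are known, then one query decides whether $|B\cap S|\ge j$.

**Proof.** Let $D$ consist of these $j-1$ elements. If $B\subseteq R$, the query $(L\setminus D)\cup B$ contains $t-j+|B\cap S|$ essential elements. Its answer is 1 exactly if $|B\cap S|\ge j$.

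If $B\subseteq L$, the query $(L\setminus B)\cup\{\ell\}\cup D$ contains $t+j-1-|B\cap S|$ essential elements. Its answer is 0 exactly if $|B\cap S|\ge j$. ∎

We first treat the range $k>n/2$. Following [16, Theorem 18], we search for the $s=n-k$ nonessential elements and use that one of any $s+1$ disjoint sets avoids them. The search itself is binary splitting [11] with groups of bounded size (compare [6]). The point is to prepare groups of the optimal size at an extra cost of only $O(s)$ queries.

**Theorem 12** Let $k>n/2$ and $r=\min\{\tau,\lfloor k/s\rfloor\}$. Then

$$\frac kr+s\log r-2s\ \le\ \Phi\ \le\ Q(\mathsf{THR}_t(k))\ \le\ \frac kr+s\log r+8s+6.$$

**Proof.** If $r=\lfloor k/s\rfloor$, then $k/r\le2s$ and $\Phi\ge s\log\frac ns\ge s\log r$. Otherwise $r=t$ and $st\le k$. We then take $j=\lfloor k/t\rfloor-s$ in the definition of $\Phi$. Since $n-jt\ge st$, we get $\Phi\ge k/t-1-s+s\log t$. This proves the first inequality, and the second is Theorem 1(ii).

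For the upper bound, call a set *pure* if all its elements are essential. Finding $\ell$ costs $\lceil\log(s+1)\rceil\le s$ queries. Three phases follow.

The first phase finds $v=\lfloor(r-1)/(s+1)\rfloor$ essential elements on each side. It is skipped if $v=0$. Both sides have at least $r-1$ elements, so we can choose disjoint sets $A_1,\ldots,A_{s+1}\subseteq L$ and $B_1,\ldots,B_{s+1}\subseteq R$ of size $v$. At least one $A_i$ and at least one $B_j$ are pure.

The query $(L\setminus A_i)\cup\{\ell\}\cup B_j$ has answer 1 exactly if $|B_j\cap S|\ge|A_i\cap S|$. Start with $i=j=1$. Increase $i$ after the answer 1, increase $j$ after the answer 0, and stop when $i=s+2$. A pure $B_j$ always gives the answer 1, so $j$ never moves past a pure set. The process thus stops after at most $2s+1$ queries.

When $i$ moves past a pure $A_i$, the current $B_j$ must be pure, and it remains current until the end. So the final $B_j$ is pure. By Lemma 11, at most $s+1$ further queries find a pure $A_i$.

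The other two phases consist of *rounds*. A round of size $u$ takes $u$ unclassified elements of one side, or all of them if fewer are left, and tests whether they form a pure set. If so, they are classified as essential. If not, a binary search with at most $\lceil\log u\rceil$ further purity tests finds one nonessential element, and only this element is classified. By Lemma 11, each test costs one query once $u-1$ essential elements are known on both sides.

The second phase uses rounds of size $v+1\le r$ until $r-1$ essential elements are known on each side. Since $(s+1)(v+1)\ge r$, at most $s+1$ rounds per side find a pure set. The third phase uses rounds of size $r$ until all elements are classified. At most $k/r+2$ of these rounds find a pure set.

Altogether $s$ rounds find a nonessential element, each with at most $2+\log r$ queries. The total number of queries is at most

$$s+(3s+2)+(2s+2)+\Big(\frac kr+2\Big)+s(2+\log r)=\frac kr+s\log r+8s+6.\qquad∎$$

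An error term $O(s)$ affects the leading constant if $s=\Omega(n)$. For large $\tau$ we can avoid it by using many different thresholds. The next lemma relies on the fact that a random set rarely meets two distant sets in the same number of elements, as in the coin weighing argument of Erdős and Rényi [5]. Tests with a selectable threshold have been studied in [15] in a nonadaptive, probabilistic setting.

**Lemma 13** Let $\mathcal F$ be a nonempty family of subsets of a set of size $b\ge1$. Suppose that we may ask whether $|A\cap T|\ge j$ for any subset $A$ and any $j\in\{1,\ldots,b\}$. Then an unknown $T\in\mathcal F$ can be identified with

$$\log|\mathcal F|+O\big(b^{3/4}\log^{1/4}(b+1)\big)$$

questions.

**Proof.** Suppose that $N\ge2$ candidates are left. Put $\lambda=\log N$ and $c=\log(b+1)$. Let $A$ be a uniformly random subset. If $T$ and $T'$ differ in $d\ge1$ elements, then $|A\cap T|-|A\cap T'|$ is a shifted binomial variable with parameters $d$ and $\frac12$. It vanishes with probability at most $\min\{\frac12,d^{-1/2}\}$.

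At most $(b+1)^{\lambda/(2c)}=\sqrt N$ candidates are within distance $\lambda/(2c)$ of a given one. For two independent uniform candidates $T,T'$ we therefore have

$$\Pr\big(|A\cap T|=|A\cap T'|\big)\le N^{-1/2}+\sqrt{2c/\lambda}\le4\sqrt{c/\lambda}.$$

This probability is also at most $\frac12+\frac1{2N}\le\frac34$. Fix a set $A$ for which the conditional probability is at most its average. Then each value of $|A\cap T|$ is taken by at most a fraction

$$\eta=\min\big\{\sqrt3/2,\ 2(c/\lambda)^{1/4}\big\}$$

of the candidates.

As $j$ runs from $0$ to $b+1$, the fraction of candidates with $|A\cap T|\ge j$ falls from 1 to 0 in steps of at most $\eta<1$. For some $j\in\{1,\ldots,b\}$ it lies between $(1-\eta)/2$ and $(1+\eta)/2$. We ask this question. Either answer decreases $\lambda$ by at least $1-\log(1+\eta)$, which exceeds $1/11$.

Hence at most $11b$ questions are asked, and $\lambda\ge i/11$ holds before the $i$-th question counted from the end. Adding up the decreases, we see that the number of questions exceeds $\log|\mathcal F|$ by at most the sum of the terms $\log(1+\eta)$. This sum is at most

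$$4\sum_{i\le11b}(11c/i)^{1/4}=O(c^{1/4}b^{3/4}).\qquad∎$$

**Theorem 14** We have $Q(\mathsf{THR}_t(k))\le\log\binom nk+O(n\tau^{-1/6})$.

**Proof.** Let $b=\lceil t^{3/4}\rceil\le t$. After locating $\ell$, we find $b-1$ essential elements on each side by repeated binary search, using Lemma 11 with $j=1$. All this costs $O(b\log n)$ queries. From now on the thresholds $1,\ldots,b$ are available on both sides.

Partition the sides into at most $n/b+2$ blocks of sizes $b_i\le b$. For each block, determine its number $k_i$ of essential elements with $\lceil\log(b+1)\rceil$ queries. Then apply Lemma 13 to the family of its subsets of size $k_i$.

Since $\prod_i\binom{b_i}{k_i}\le\binom{n-1}{k-1}\le\binom nk$, the total number of queries is at most

$$\log\binom nk+O\big(nb^{-1/4}\log^{1/4}(b+1)+b\log n\big).$$

The first error term is $O(nb^{-2/9})=O(nt^{-1/6})$. The second is also $O(nt^{-1/6})$, because $t^{11/12}\log n=O(n)$. ∎

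**Corollary 15** For all $1\le t\le k<n$, the following bounds hold with absolute constants.

(i) $\Phi\le Q(\mathsf{THR}_t(k))\le\Phi+O(\min\{s,\ n\tau^{-1/6}\})$.

(ii) $Q(\mathsf{THR}_t(k))=\Theta\big(\log\binom nk+k/\tau\big)$.

(iii) $Q(\mathsf{THR}_t(k))=\big(1+O(1/\log\rho)\big)\Phi$, where $\rho=\tau n/s\ge2$.

**Proof.** By Theorems 1, 12, and 14, part (i) only requires the upper bound $\Phi+O(k)$ for $k\le n/2$. This case is due to Uehara, Tsuchida, and Wegener. Their Theorem 13 gives a strategy with at most

$$(k-1)\log\frac{n-1}{k-1}+3k-3+\lceil\log(n-k+1)\rceil$$

queries, where the first term is 0 for $k=1$. That term is at most $\log\binom{n-1}{k-1}=\log\binom nk-\log\frac nk$. The total is therefore at most $\log\binom nk+O(k)$.

Part (ii) follows from (i), since $s\le\log\binom nk$ and

$$\max\Big\{\log\binom nk,\ \Big\lfloor\frac k\tau\Big\rfloor\Big\}\le\Phi\le\log\binom nk+\frac k\tau.$$

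For (iii) put $x=n/s\ge2$. Since $\Phi\ge s\log x$, the relative error in (i) is $O(\min\{1/\log x,\ x\tau^{-1/6}\})$. If $x\ge\rho^{1/14}$, the first expression is at most $14/\log\rho$. Otherwise the second equals $x^{7/6}\rho^{-1/6}\le\rho^{-1/12}$. ∎

Part (ii) answers the question of [16] about the role of the threshold. The information theoretic bound has the right order exactly when $k/\tau=O(\log\binom nk)$. Part (iii) gives the leading term whenever $\tau\to\infty$ or $s=o(n)$.

For bounded $\tau$ and $s=\Omega(n)$ we obtain only the order $\Theta(n)$. This range includes disjunctions with a linear number of essential variables, the subject of the conjecture of Hu, Hwang, and Wang [10], and we do not determine the leading constant there.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] J.L. Carter and M.N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18:143–154, 1979.

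[3] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch. Algorithms for threshold group testing. arXiv:2606.27127, 2026.

[4] P. Damaschke. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, LNCS 4123, pages 707–718. Springer, 2006.

[5] P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8:229–243, 1963.

[6] O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan. Near optimal sparsity-constrained group testing: improved bounds and algorithms. arXiv:2004.11860, 2020.

[7] S.W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[8] V. Guruswami, J. Håstad, M. Sudan, and D. Zuckerman. Combinatorial bounds for list decoding. *IEEE Transactions on Information Theory*, 48:1021–1034, 2002.

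[9] T. Hofmeister. An application of codes to attribute-efficient learning. In *Proc. EuroCOLT '99*, LNAI 1572, pages 101–110. Springer, 1999.

[10] M.C. Hu, F.K. Hwang, and J.K. Wang. A boundary problem for group testing. *SIAM Journal on Algebraic and Discrete Methods*, 2:81–87, 1981.

[11] F.K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67:605–608, 1972.

[12] F.J. MacWilliams and N.J.A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[13] C. Reiher. The parity search problem. arXiv:1603.06164, 2016.

[14] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[15] T.-K. Tran, D. McMorrow, and J. Scarlett. Group testing with selectable thresholds. arXiv:2607.14448, 2026.

[16] R. Uehara, K. Tsuchida, and I. Wegener. Identification of partial disjunction, parity, and threshold functions. *Theoretical Computer Science*, 230:131–147, 2000.
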